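\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\SAMP}{\mathrm{SAMP}}
\newcommand{\MQ}{\mathrm{MQ}}
\newcommand{\reldist}{\mathsf{reldist}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\FarPair}{\textnormal{\textsc{FarPair}}}
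\newcommand{\PairTest}{\textnormal{\textsc{PairTest}}}
\newcommand{\Probe}{\textnormal{\textsc{Probe}}}
\newcommand{\Merge}{\textnormal{\textsc{Merge}}}

\title{Relative-error unateness testing without estimating biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Palit, Peshawaria, Pires, Servedio and Zhang \cite{CPP26} showed that unateness of
$f:\zo^n\to\zo$ has a one-sided relative-error tester which is not told the sparsity
$N=|f^{-1}(1)|$ and which, with probability $1-\delta$, uses
$\tilde O(\log(N)/\eps+\log(1/\delta))$ samples and queries.

We give a short, self-contained proof of this theorem, with $O(\cdot)$ in place of
$\tilde O(\cdot)$. Our tester never tries to learn the orientation of $f$. It chooses
coordinates to test by comparing two random satisfying assignments, and it controls its own
cost with a random walk that is analyzed by a one-paragraph encoding argument. The same lemmas
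also give the non-adaptive tester of \cite{CPP26} for known $N$.
\end{abstract}

\section{Introduction}

A function $f:\zo^n\to\zo$ is \emph{unate} if negating some of its variables makes it
monotone. Testing this property goes back to Goldreich et al.~\cite{GGL00}. In the standard
model, $O((n/\eps)\log(n/\eps))$ non-adaptive queries suffice \cite{CS16,BCP20}, as do
$O(n/\eps)$ adaptive queries \cite{BCP20}. For small constant $\eps$ the adaptive complexity is
$\tilde\Theta(n^{2/3})$ \cite{CWX17,CW19}.

The standard model regards every sparse function as close to the constant $0$. The
\emph{relative-error} model of \cite{CDH25} instead measures distance as a fraction of
$N=|f^{-1}(1)|$, and lets the tester draw uniform samples from $f^{-1}(1)$ in addition to
evaluating $f$. (We count both kinds of oracle call as queries.) In this model monotonicity can
be tested with $O(\log(N)/\eps)$ queries \cite{CDH25}, and unateness with
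$\tilde O(\log(N)/\eps)$ queries \cite{CPP26}, even if $N$ is unknown.

\medskip\noindent\textbf{This work: A simpler unateness tester.}
Most of the effort in \cite{CPP26} goes into estimating, for all $n$ coordinates at once and
without knowing $N$, how each coordinate is biased over $f^{-1}(1)$. We show that these
estimates are not needed.

\subsection{Our results}

We prove both upper bounds of \cite{CPP26}. The first is their Theorem~1 (formally,
Theorem~24).\footnote{Numbered references to \cite{CPP26} and \cite{BCP20} follow the arXiv
versions.}

\begin{theorem}[Non-adaptive tester, known $N$]\label{thm:known}
There is a non-adaptive algorithm that, given $\eps$ and $N=|f^{-1}(1)|$, makes
$O\big(\frac{\log N}{\eps}\log\frac{2\log N}{\eps}\big)$ queries, always accepts a unate $f$,
and rejects with probability at least $2/3$ if $f$ has relative distance at least $\eps$ from
every unate function.
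\end{theorem}

The second implies their main result, Theorem~2 (formally, Theorem~30). It is slightly
stronger: there are no hidden logarithmic factors, and $\delta$ is not an input.

\begin{theorem}[Main theorem: adaptive tester, unknown $N$]\label{thm:unknown}
There is an algorithm that, given $\eps$ but not $N$, always accepts a unate $f$, and rejects
with probability at least $2/3$ if $f$ has relative distance at least $\eps$ from every unate
function. For every $f$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ it
makes
\[
O\left(\frac{\log N}{\eps}+\log\frac1\delta\right)
\]
queries.
\end{theorem}

\subsection{Discussion}

The proof in \cite{CPP26} first truncates $f$ to a ball of radius $2N$. It then estimates the
biases by a doubling procedure, analyzed with Chernoff and union bounds, and uses the
edge-isoperimetric inequality to limit the number of unbiased coordinates. A second truncation,
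of radius $O(\log N)$, is validated with the help of binary search, and finally separate testers
are run on the biased and the unbiased coordinates. In our proof there is one truncation and one
case distinction, and both occur only in the analysis. Apart from elementary counting, the tools
are Markov's inequality and the classical lemma behind the edge tester for monotonicity
\cite{GGL00}. A form of that lemma is also used in \cite{CPP26}; we include its proof in
Appendix~\ref{app:edge}.

We do not revisit lower bounds. For suitable constant $\eps$, non-adaptive testers need
$\tilde\Omega(\log N)$ queries \cite{CPP26}, and for each constant $c>0$ adaptive testers need
$\tilde\Omega((\log N)^{1-c})$ queries \cite{CCC25}. The dependence on $N$ in both theorems is
thus close to optimal.

\section{Techniques}

A tester has to decide which coordinates to examine and for how long to keep looking.

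\paragraph{Choosing coordinates.}
We draw two samples and pick a random coordinate $i$ on which they differ. If $i$ is strongly
biased, then a sample that has the majority value at $i$ usually leaves $f^{-1}(1)$ when that
bit is flipped. So whenever one sample exposes an edge that goes against the bias, the other is
likely to expose an edge of the opposite orientation, and we can reject at once. If $i$ is not
strongly biased, then two samples often differ at $i$. Such an $i$ is picked often enough that we
can pass it to a test for a single coordinate. We always do both things, so we need not know
which case applies.

The split into biased and unbiased coordinates is from \cite{CPP26}. So is the step of flipping
a differing coordinate in two satisfying assignments, which their CheckSamples procedure uses to
detect distances above $2N$. Our adaptive single-coordinate test is taken from
\cite[Algorithm~2]{BCP20}. The non-adaptive one is a version of Levin's work investment
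strategy, which is used for the same purpose in \cite{CS16,BCP20,CPP26}.

\paragraph{Choosing the query budget.}
Much as in \cite{CDH25,CPP26}, we take the largest distance $k$ seen among $O(1/\eps)$ sampled
pairs as a proxy for $\log N$. Spending $O(k/\eps)$ queries then suffices, but we must first
guard against $k\gg\log N$. Those papers do so by querying random points ``above'' a sample,
which requires an orientation.

Our replacement is the main new ingredient. If $f$ is unate and $x,y\in f^{-1}(1)$ differ at $i$,
then one of the two points can flip bit $i$ and stay in $f^{-1}(1)$. We go through the differing
coordinates and let a fair coin decide whether to remove each difference in this way. The current
pair $(x,y)$ remembers all the coin tosses, yet it has only $N^2$ possible values. Hence the walk
is unlikely to last much more than $2\log N$ steps, and if it gets stuck it has proved that $f$ is
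not unate. Bounding a running time by encoding the random bits is in the style of Moser's proof of
the local lemma \cite{Mos09}.

\section{Preliminaries}

\subsection{Notation}

For $x,y\in\zo^n$, let $|x|$ be the Hamming weight of $x$, let $x^{(i)}$ be $x$ with bit $i$
flipped, and let $x\Delta y=\{i:x_i\ne y_i\}$. Random variables are in boldface, and $\bz\sim A$
means that $\bz$ is uniform over $A$. Logarithms are base $2$. Throughout, $f$ is the function
being tested, $\eps\in(0,1]$, and
\[
S:=f^{-1}(1),\qquad N:=|S|,\qquad m:=\lceil 1/\eps\rceil .
\]
As usual we assume $N\ge1$. Inside $O(\cdot)$, we read $\log N$ as $1$ if $N=1$.

\subsection{The relative-error model}

A tester may call $\MQ(f)$, which evaluates $f$ at a given point, and $\SAMP(f)$, which returns
an independent \emph{sample} $\bz\sim S$. It is \emph{non-adaptive} if it draws all its samples
first and then makes all its calls to $\MQ(f)$ in one batch. We say that $f$ is
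\emph{$\eps$-far from unate} if
\[
\reldist(f,g):=\frac{|\{x:f(x)\ne g(x)\}|}{N}\ge\eps\qquad\text{for every unate }g.
\]

\subsection{Monotonicity and unateness}

A point $x\in S$ is \emph{$i$-sensitive} if $f(x^{(i)})=0$. Points $x,y\in S$ \emph{conflict at
$i$} if both are $i$-sensitive and $x_i\neq y_i$. In that case $f$ increases along one edge in
direction $i$ and decreases along another, which gives the following.

\begin{observation}\label{obs:conflict}
If $f$ is unate, then no two points of $S$ conflict.
\end{observation}

Our algorithms only flip bits and compare corresponding bits of two points. So replacing $f(x)$
by $f(x\oplus s)$ does not affect the distribution of their outputs or query counts. It also
preserves $N$ and the distance to unateness. \emph{In the analysis} we may therefore assume that
\[
p_i:=\Pr_{\bz\sim S}[\bz_i=1]\le 1/2\qquad\text{for all }i\in[n].
\]
Let
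\[
\alpha_i:=\Pr_{\bz\sim S}[\bz\text{ is $i$-sensitive and }\bz_i=1],\qquad
\beta_i:=\Pr_{\bz\sim S}[\bz\text{ is $i$-sensitive and }\bz_i=0].
\]
The points of $S$ that are not $i$-sensitive come in pairs $\{z,z^{(i)}\}$, so
$p_i-\alpha_i=(1-p_i)-\beta_i$ (compare \cite[Lemma~8]{CPP26}). That is,
\begin{equation}\label{eq:ab}
\beta_i-\alpha_i=1-2p_i\ge0 .
\end{equation}

We use the following classical fact, proved in Appendix~\ref{app:edge}.

\begin{lemma}[\cite{GGL00}]\label{lem:edge}
For $h:\zo^n\to\zo$, let $v(h)$ be the number of pairs $(x,i)$ with $x_i=1$, $h(x)=1$ and
$h(x^{(i)})=0$. Then $h$ can be made non-increasing in every variable by changing at most $2v(h)$
of its values.
\end{lemma}

\subsection{Setup for the analysis}

Let $r$ be the least nonnegative integer with $\Pr_{\bz\sim S}[|\bz|>r]\le\eps/8$, and call a
point \emph{light} if its weight is at most $r$. The algorithms do not know $r$. Let
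\[
\mu_i:=\Pr_{\bz\sim S}[\bz\text{ is light, $\bz$ is $i$-sensitive, and }\bz_i=1]\le\alpha_i .
\]

\begin{lemma}\label{lem:light}
If $f$ is $\eps$-far from unate, then $\sum_i\mu_i\ge7\eps/16$. In particular, $r\ge1$.
\end{lemma}

\begin{proof}
Let $h$ agree with $f$ on light points and be $0$ elsewhere, so that $h$ and $f$ differ on at
most $\eps N/8$ points. If $x$ is light and $x_i=1$, then $x^{(i)}$ is light too. Hence
$v(h)=N\sum_i\mu_i$. Non-increasing functions are unate, so Lemma~\ref{lem:edge} gives
$\eps N\le\eps N/8+2N\sum_i\mu_i$. Finally, if $r=0$ then every $\mu_i$ is $0$.
\end{proof}

\section{Useful subroutines}

When a subroutine rejects, the algorithm that called it halts and rejects.

\subsection{Finding the scale: \FarPair}

\begin{quote}
\FarPair: Draw $48m$ independent pairs of samples. Return a pair $(\ba,\bb)$ among them that
maximizes $|\ba\Delta\bb|$.
\end{quote}

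\begin{lemma}\label{lem:far}
With probability at least $1-e^{-2}$, we have $|\ba\Delta\bb|\ge r/4$.
\end{lemma}

\begin{proof}
We may assume $r\ge1$. Consider one pair $\bx,\by\sim S$. By minimality of $r$, we have
$|\bx|\ge r$ with probability more than $\eps/8$. Fix such a value $x$. The number of $i$ with
$x_i=\by_i=1$ has mean at most $|x|/2$, since every $p_i\le1/2$. By Markov's inequality, it is less
than $3|x|/4$ with probability at least $1/3$, and then $|x\Delta\by|\ge|x|/4\ge r/4$. So all $48m$
pairs have distance below $r/4$ with probability at most $(1-\eps/24)^{48m}\le e^{-2}$.
\end{proof}

\subsection{Choosing a coordinate: \PairTest}

\begin{quote}
\PairTest: Draw samples $\bx,\by$ and then $\bi\sim\bx\Delta\by$ (take $\bi=1$ if $\bx=\by$).
Query $f(\bx^{(\bi)})$ and $f(\by^{(\bi)})$. Reject if $\bx$ and $\by$ conflict at $\bi$;
otherwise return $\bi$.
\end{quote}

This takes four queries. Define the \emph{score} $\bW\in[0,1]$ of a run to be $1$ if the run
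rejects and $\alpha_{\bi}$ otherwise.

\begin{lemma}\label{lem:pair}
If $f$ is $\eps$-far from unate, then $\Ex[\bW]\ge\eps/(100r)$.
\end{lemma}

\begin{proof}
Fix $i\in[n]$ and let $w_i:=\Ex[\bW\cdot\mathbf 1\{\bi=i\}]$. A sample fails to be light with
probability at most $1/8$. Given any two light samples that differ at $i$, we have $\bi=i$ with
probability at least $1/(2r)$.

\emph{Case 1: $p_i\le1/4$.} By \eqref{eq:ab}, $\beta_i\ge1/2$. So with probability at least $3/8$,
the sample $\by$ is light and $i$-sensitive with $\by_i=0$. Independently, with probability $\mu_i$,
the sample $\bx$ is light and $i$-sensitive with $\bx_i=1$. If both events occur and $\bi=i$, then
$\bW=1$. Hence $w_i\ge\frac38\cdot\mu_i\cdot\frac1{2r}$.

\emph{Case 2: $1/4<p_i\le1/2$.} With probability at least $1/8$, the sample $\bx$ is light with
$\bx_i=1$. Independently, with probability at least $3/8$, the sample $\by$ is light with
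$\by_i=0$. Whenever $\bi=i$ we have $\bW\ge\alpha_i\ge\mu_i$. Hence
$w_i\ge\frac18\cdot\frac38\cdot\frac1{2r}\cdot\mu_i$.

In both cases $w_i\ge3\mu_i/(128r)$. By Lemma~\ref{lem:light},
$\Ex[\bW]=\sum_iw_i\ge\frac{3}{128r}\cdot\frac{7\eps}{16}\ge\frac{\eps}{100r}$.
\end{proof}

\subsection{Testing one coordinate: \Probe}

This subroutine and its analysis are from \cite{BCP20}, with samples in place of uniform points.

\begin{quote}
\Probe$(i)$: Draw a sample $\bz$ and query $f(\bz^{(i)})$. If $\bz$ is $i$-sensitive, keep
drawing samples $\bz'$ and querying $f(\bz'^{(i)})$ until $\bz'$ is $i$-sensitive, and then
reject if $\bz_i\ne\bz_i'$.
\end{quote}

\begin{lemma}\label{lem:probe}
\Probe$(i)$ rejects only on finding a conflict, makes at most $4$ queries in expectation, and
rejects with probability at least $\alpha_i$.
\end{lemma}

\begin{proof}
The first claim is clear. Let $\sigma=\alpha_i+\beta_i$. If $\sigma=0$, then two queries are made
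and $\alpha_i=0$. Otherwise the expected number of queries is $2+\sigma\cdot(2/\sigma)=4$. The
rejection probability is $2\alpha_i\beta_i/\sigma$, which is at least $\alpha_i$ because
$\beta_i\ge\alpha_i$.
\end{proof}

\subsection{Checking the scale: \Merge}

\begin{algorithm}[H]
\caption{\Merge$(a,b)$, for $a,b\in S$}
\begin{algorithmic}[1]
\For{each of $m$ \emph{passes}}
  \State Set $(x,y)\gets(a,b)$.
  \For{each $i\in a\Delta b$, in increasing order} \Comment{Each iteration is one \emph{step}.}
    \If{a fresh fair coin lands heads}
      \State If $f(x^{(i)})=1$, set $x\gets x^{(i)}$; else if $f(y^{(i)})=1$, set
      $y\gets y^{(i)}$; else reject.
    \EndIf
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\btau$ be the number of steps completed without rejecting, over all passes. Then \Merge\
makes at most $2\btau+2$ queries, and $\btau=m|a\Delta b|$ if it does not reject.

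\begin{lemma}\label{lem:merge}
For every $f$ and all $a,b\in S$, \Merge$(a,b)$ rejects only on finding a conflict, and
\[
\Pr[\btau\ge t]\le N^{2m}\cdot2^{-t}\qquad\text{for every integer }t\ge0.
\]
\end{lemma}

\begin{proof}
The points $x,y$ always lie in $S$, and they still differ at $i$ when a pass reaches $i$. So a
rejection means that they conflict at $i$.

For the bound we may assume $1\le t\le m|a\Delta b|$. Call a sequence of $t$ coin tosses
\emph{good} if it leads \Merge\ to complete $t$ steps. Given a good sequence, run those $t$ steps
and record the last value of $(x,y)$ in each pass that was started. The number of these passes is
at most $m$. Neither this number nor the coordinates visited in each pass depend on the tosses. For
a coordinate $i$ visited in a pass, the pair recorded for that pass has $x_i=y_i$ if and only if the
corresponding toss was heads. So the record determines the sequence. Each recorded pair lies in
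$S\times S$, and therefore at most $N^{2m}$ of the $2^t$ sequences are good.
\end{proof}

As a by-product we recover \cite[Lemma~12]{CPP26}, which is needed only for
Theorem~\ref{thm:known}.

\begin{corollary}\label{cor:diam}
If $f$ is unate, then $|a\Delta b|\le2\log N$ for all $a,b\in S$.
\end{corollary}

\begin{proof}
\Merge$(a,b)$ never rejects, so Lemma~\ref{lem:merge} gives $1\le N^{2m}2^{-m|a\Delta b|}$.
\end{proof}

\section{Testing unateness when $N$ is known: Proof of Theorem~\ref{thm:known}}

The proof of the main theorem does not use this section.

\begin{algorithm}[H]
\caption{The tester for known $N$}
\begin{algorithmic}[1]
\State Run \FarPair\ to get $(\ba,\bb)$. Reject if $|\ba\Delta\bb|>2\log N$.
\For{$j=1,\dots,R$, where $R:=\lceil4000\log(N)/\eps\rceil$}
  \State Run \PairTest\ to get $\bi$.
  \State Draw $\lceil2R/j\rceil$ samples $\bz$ and query each $f(\bz^{(\bi)})$. Reject if two of
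  them conflict at $\bi$.
\EndFor
\State Accept.
\end{algorithmic}
\end{algorithm}

\subsection{Query complexity and non-adaptivity}

The number of queries is at most $96m+\sum_{j=1}^R(4+2\lceil2R/j\rceil)=O(m+R\log(R+1))$, as
required. The number of samples is fixed in advance, and every point at which $f$ is evaluated
depends only on the samples and the internal randomness. Postponing all rejections to the end
therefore makes the algorithm non-adaptive.

\subsection{Completeness}

By Corollary~\ref{cor:diam} and Observation~\ref{obs:conflict}, a unate function is never rejected.

\subsection{Soundness}

Let $f$ be $\eps$-far from unate. If $r>8\log N$, then line~1 rejects with probability at least
$1-e^{-2}$ by Lemma~\ref{lem:far}. So suppose $r\le8\log N$. Then Lemma~\ref{lem:pair} gives
$R\cdot\Ex[\bW]\ge5$.

Let $\rho_j$ be the probability that iteration $j$ rejects, given that it is reached. Suppose that
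its run of \PairTest\ has score at least $j/R$. Either that run rejects, or
$\beta_{\bi}\ge\alpha_{\bi}\ge j/R$. In the latter case line~4 finds a conflict with probability at
least $1-2(1-j/R)^{2R/j}\ge1-2e^{-2}>1/2$. Hence
\[
\sum_{j=1}^R\rho_j\ \ge\ \frac12\sum_{j=1}^R\Pr[R\bW\ge j]\ =\ \frac12\,\Ex\big[\lfloor R\bW\rfloor\big]
\ \ge\ \frac{5-1}{2}=2 .
\]
The algorithm accepts with probability at most $\prod_j(1-\rho_j)\le e^{-2}<1/3$. \qed

\section{Testing unateness when $N$ is unknown: Proof of Theorem~\ref{thm:unknown}}

\begin{algorithm}[H]
\caption{The tester for unknown $N$}
\begin{algorithmic}
\State \textbf{Phase 1:} Run \FarPair\ to get $(\ba,\bb)$, and let $\bk:=|\ba\Delta\bb|$.
\State \textbf{Phase 2:} Run \Merge$(\ba,\bb)$.
\State \textbf{Phase 3:} Repeat the following \emph{round}: run \PairTest\ to get $\bi$, then run
\Probe$(\bi)$. This phase has a budget of $20000\,m\bk$ queries. As soon as one more query would
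exceed the budget, even in the middle of a round, halt and accept.
\end{algorithmic}
\end{algorithm}

\subsection{Query complexity}

Let $f$ be arbitrary. Phase~1 makes $96m$ queries and Phase~2 makes at most $2\btau+2$. Phase~3 is
reached only if $\btau=m\bk$, so it makes at most $20000\,\btau$ queries. The total is thus always
$O(m+\btau)$. Whatever pair Phase~1 returns, Lemma~\ref{lem:merge} shows that
\[
\btau<\lceil2m\log N+\log(1/\delta)\rceil
\]
with probability at least $1-\delta$. This is the claimed bound.

\subsection{Completeness}

The algorithm rejects only on finding a conflict. By Observation~\ref{obs:conflict}, it always
accepts a unate function.

\subsection{Soundness}

Let $f$ be $\eps$-far from unate. By Lemma~\ref{lem:far}, we have $\bk<r/4$ with probability at
most $e^{-2}$. Fix any outcome of the first two phases that reaches Phase~3 with $\bk=k\ge r/4$, and
imagine running Phase~3 with no budget.

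The rounds are independent and identically distributed. By Lemmas~\ref{lem:probe}
and~\ref{lem:pair}, each makes at most $8$ queries in expectation and rejects with some probability
$\rho\ge\Ex[\bW]\ge\eps/(100r)$. Round $j$ is reached with probability $(1-\rho)^{j-1}$, and this
event depends only on earlier rounds. So the expected number of queries made until rejection is at
most
\[
\sum_{j\ge1}8(1-\rho)^{j-1}=\frac8\rho\le\frac{800\,r}{\eps}\le3200\,mk .
\]
By Markov's inequality, this number exceeds the budget of $20000\,mk$ with probability at most
$0.16$. Overall, the algorithm accepts with probability at most $e^{-2}+0.16<1/3$. \qed

\appendix

\section{Proof of Lemma~\ref{lem:edge}}\label{app:edge}

This is the shifting argument of \cite{GGL00}. Write $v(h)=\sum_iv_i(h)$, where $v_i(h)$ counts the
edges in direction $i$ along which $h$ increases. To \emph{sort} $h$ in direction $j$, swap the two
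values on each edge counted by $v_j(h)$. This changes $2v_j(h)$ values and makes $v_j$ zero.

We claim that it does not increase $v_i$ for any $i\ne j$. Partition the cube into squares by
fixing all coordinates other than $i$ and $j$. In one square, let $(u_0,u_1)$ be the values on the
side $x_i=1$ and $(u'_0,u'_1)$ the values on the side $x_i=0$, both indexed by $x_j$. With
$c_+:=\max(c,0)$, the contribution of this square to $v_i$ is
\[
(u_0-u'_0)_++(u_1-u'_1)_+\ \ge\ (u_0+u_1-u'_0-u'_1)_+ .
\]
Sorting preserves the right-hand side. After sorting, both pairs lie in the chain
$(0,0)\le(1,0)\le(1,1)$, so the two differences cannot have opposite signs and equality holds. This
proves the claim.

Now sort in directions $1,\dots,n$ in turn. By the claim, the $j$-th sort changes at most
$2v_j(h)$ values, where $h$ is the original function, and $v_j$ remains zero afterwards. The final
function is non-increasing in every variable and differs from $h$ on at most $2v(h)$ points. \qed

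\end{document}
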